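# Optimal Uniform Rates for Subset-based Kernel Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset-based kernel principal component analysis (KPCA) estimates a regression function from the leading eigenvectors of a Gram matrix computed on part of the sample space. Its uniform convergence has been proved when the kernel has finite rank and its feature space contains the regression function. We remove both restrictions. With one fixed smooth kernel and data-driven subsets, the estimator attains the minimax uniform rate $(\log n/n)^{s/(2s+q)}$ over Hölder classes, without knowing the smoothness $s$ or the intrinsic dimension $q$. The data may be $\alpha$-mixing with polynomial exponent $\kappa$ and have only $\nu$ moments. The one condition linking $(\kappa,\nu)$ to $(s,q)$ is $\nu(\kappa+1)/(\kappa+\nu)>2+q/s$, and the rate fails when this inequality is reversed. We also show that the subsets are needed. On spheres of dimension at least three, global KPCA with a fixed Gaussian kernel loses a power of $n$, even if an oracle chooses the number of components.

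**Keywords:** Adaptive estimation, intrinsic dimension, kernel Gram matrix, KPCA, minimax rate, strong mixing, uniform convergence.

## 1 Introduction

Consider a response $Y$, a covariate $X\in\mathbb R^p$ and the regression function
$$h(x)=\mathsf E(Y|X=x),\quad x\in S,\tag{1.1}$$
where $S$ is compact. For independent data on a $q$-dimensional cube and $h$ of Hölder smoothness $s$, the best possible uniform rate is $(\log n/n)^{s/(2s+q)}$ (Stone, 1982).

Ke, Li and Yao (2018) proposed to estimate $h$ by running KPCA separately on subsets of the sample space. Their Theorem 1 (in the numbering of the 2015 manuscript) gives the uniform rate $(\log m/m)^{1/2}$ on a subset holding $m$ observations of an $\alpha$-mixing process. It assumes a finite-rank kernel with distinct eigenvalues whose eigenfunctions span a space containing $h$. The model is thus parametric. The theorem covers neither the Gaussian kernel nor shrinking subsets, and it does not establish the advantage over global KPCA seen in their experiments.

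Related theory gives optimal $L_2$ rates for global KPCA (Dicker *et al.*, 2017) and essentially optimal ones for localized kernel machines (Meister and Steinwart, 2016). Uniform bounds mostly concern kernel ridge regression; see Yang *et al.* (2017), Fischer and Steinwart (2020), Tuo and Zou (2024) and, for time series, Düker and Waterbury (2025). The closest result is that of Hou and Li (2026), for independent data on a cube, sub-Gaussian noise and known $s$. They reach Stone's rate with a wavelet kernel built for that $s$, and obtain $n^{-s/(2s+p)}(\log n)^{7p/4}$ with a Gaussian kernel of shrinking bandwidth. Under dependence, Stone's rate is known for kernel smoothers (Hansen, 2008) and for splines and wavelets (Chen and Christensen, 2015). We compare the conditions in Section 3.

In this paper we show that subset-based KPCA with a fixed kernel attains Stone's rate with no logarithmic loss. It does so adaptively, for heavy-tailed $\alpha$-mixing data, and on supports that include manifolds and fractals. We locate the threshold between moments, mixing and smoothness at which this stops being true, and we prove a polynomial separation from global KPCA.

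Three known ideas are used. Smooth kernels behave like polynomials at small scales (Barthelmé *et al.*, 2023). Local polynomials adapt to manifolds (Bickel and Li, 2007). Neighbourhoods can be selected by intersecting confidence intervals, a form of Lepski's method due to Goldenshluger and Nemirovski (1997).

Section 2 defines the estimator and Section 3 states the main theorem. Section 4 gives the two lower bounds and Section 5 concludes. Proofs are collected in the appendix.

## 2 Methodology

We observe $(Y_i,X_i)$, $1\le i\le n$, each distributed as $(Y,X)$. Put $\varepsilon_i=\{Y_i-h(X_i)\}I(X_i\in S)$ and $\mu(\cdot)=\mathsf P(X\in\cdot\cap S)$. Open balls are written $B(x,r)$. The letters $c,C$ denote positive constants, free of $n$, whose values may change.

### 2.1 Spectral decomposition on a subset

Let $K$ be a non-negative definite kernel and $G\subset S$. The $m=m_G$ observations with $X_i\in G$ define the Gram matrix $\mathbf K_G=(K(X_i,X_{i'}))$ and the vectors $\mathbf k(x)=(K(x,X_i))$ and $\mathbf Y=(Y_i)$. We write $\sum_G$ for sums over these observations. With $(\widehat\lambda_l,\mathbf v_l)$ the orthonormal eigenpairs of $\mathbf K_G$ in decreasing order, set
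$$\widetilde h_G(x)=\sum_{l:\,\widehat\lambda_l\ge1}\widehat\lambda_l^{-1}\{\mathbf k(x)^{\rm T}\mathbf v_l\}(\mathbf v_l^{\rm T}\mathbf Y).\tag{2.1}$$
This is the estimator (2.13) of Ke, Li and Yao, with one component for each eigenvalue that is at least one.

### 2.2 The feature space and an error bound

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Define
$$N_G(f)^2=\sum\nolimits_G f(X_i)^2+\|f\|_{\mathcal H}^2,\qquad \Xi_G=\sup_{N_G(f)\le1}\Big|\sum\nolimits_G\varepsilon_if(X_i)\Big|,$$
and the computable quantity
$$w_G(x)^2=K(x,x)-\mathbf k(x)^{\rm T}(\mathbf K_G+\mathbf I)^{-1}\mathbf k(x).$$
The next bound is deterministic and involves no eigenvalue gaps.

**PROPOSITION 1.** *We have $w_G(x)=\sup\{|f(x)|:N_G(f)\le1\}$, so $w_G(x)$ cannot increase when observations are added. For every $f\in\mathcal H$ with $f(x)=h(x)$,*
$$|\widetilde h_G(x)-h(x)|\le2w_G(x)\Big[\|f\|_{\mathcal H}+\Big\{\sum\nolimits_G(h-f)^2(X_i)\Big\}^{1/2}+\Xi_G\Big].\tag{2.2}$$

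### 2.3 Estimation with data-driven subsets

For $x\in S$ and $j\ge0$, take the half-open dyadic cube of side $2^{-j}$ containing $x$, together with its $3^p-1$ neighbours. The part of $S$ in their union is the *cell* $G_j(x)$. The cells decrease with $j$, and
$$S\cap B(x,2^{-j})\subset G_j(x)\subset B(x,3\sqrt p\,2^{-j}).$$

Fix $a\in(0,1)$ and $\tau>0$. A level $j\le\log^2n$ is *admissible* at $x$ if $G_j(x)$ holds at least $n^a$ observations. Let $I_j(x)$ be the closed interval with centre $\widetilde h_{G_j(x)}(x)$ and half-length $\tau w_{G_j(x)}(x)\sqrt{\log n}$. Let $\widehat\jmath$ be the smallest admissible level such that the intervals of all admissible levels $j\ge\widehat\jmath$ have a common point. The estimator is
$$\widehat h(x)=\widetilde h_{G_{\widehat\jmath}(x)}(x),\tag{2.3}$$
with $\widehat h(x)=0$ if no level is admissible. When $S$ is the support of $X$, it need not be known.

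## 3 Large sample theory

Let $\Lambda(s,L)$ be the class of functions $h$ on $S$ with the following property. For each $x\in S$ there is a polynomial $P_x$ of degree less than $s$, with coefficients bounded by $L$, such that
$$|h(y)-P_x(y)|\le L\|y-x\|^s,\quad y\in S.$$
Up to the value of $L$, this class contains the usual Hölder ball restricted to $S$.

**ASSUMPTION 1.** (i) The process $\{(Y_i,X_i)\}$ is strictly stationary, with mixing coefficients $\alpha_l\le Cl^{-\kappa}$ and $\mathsf E|\varepsilon_0|^\nu\le C$. Here $\nu>2$ and $\kappa>2\nu/(\nu-2)$.

(ii) There are $\sigma\ge1$ and $l_0\ge1$ such that $\mathsf E(\varepsilon_0^2|X_0)\le\sigma^2$ and, for all $l\ge l_0$ and Borel sets $G\subset S$,
$$\mathsf E\{(1+|\varepsilon_0|)(1+|\varepsilon_l|)I(X_0\in G,X_l\in G)\}\le C\mu(G)^2.\tag{3.1}$$

**ASSUMPTION 2.** For an integer $k>2s$, the derivatives $\partial_x^\alpha\partial_y^\beta K(x,y)$ with $|\alpha|,|\beta|\le k$ exist and are continuous on $\mathbb R^p\times\mathbb R^p$. Those with $|\alpha|,|\beta|<s$ form a nonsingular matrix whenever $x=y\in S$.

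**ASSUMPTION 3.** (i) The measure $\mu$ has no atoms. For some $q>0$ and all $x\in S$, $0<r\le1$, we have $\mu(B(x,r))\ge cr^q$ and $\mu(B(x,2r))\le C\mu(B(x,r))$.

(ii) For some $u\in(s,k]$, all cells $G=G_j(x)$ with $j$ large, and all $f\in\Lambda(u,1)$,
$$\sup_G|f|\le C\Big\{\frac1{\mu(G)}\int_Gf^2d\mu\Big\}^{1/2}+C2^{-ju}.\tag{3.2}$$

Condition (3.1) is a version of the customary bound on joint densities (cf. Hansen, 2008), and it is automatic for independent data. Every Gaussian kernel $\exp(-\|x-y\|^2/c_0)$ satisfies Assumption 2 for all $s$, because the matrix in question is a Gram matrix of monomials under the spectral density. Condition (3.2) holds in the cases below, the last of which is in the spirit of Jonsson and Wallin (1984).

**PROPOSITION 2.** *Under Assumption 3(i), inequality (3.2) holds for every $u>0$ if (a) $S$ is convex, or (b) $S$ is a smooth submanifold without boundary, or (c) $\mu(B(x,r))\asymp r^q$ for $x\in S$ and $r\le1$, with $q>p-1$.*

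Moments and mixing act together through the exponent
$$\gamma=\frac{\nu(\kappa+1)}{\kappa+\nu}.$$
Write $M_G=n\mu(G)$. Given $c_1>0$, let $\mathcal C_n$ consist of the cells $G=G_j(x)$ with $j\le\log^2n$ and $c_1n^a\le M_G\le2^{2js}\log n$.

**PROPOSITION 3.** *Let Assumptions 1–3 hold and let $a>2/\gamma$. With probability tending to one, every $G\in\mathcal C_n$ satisfies*
$$M_G/2\le m_G\le2M_G,\qquad\sup_{x\in G}w_G(x)\le CM_G^{-1/2},\qquad\Xi_G\le C_1\sqrt{\log n},$$
*where $C_1$ depends only on $\kappa,\nu,a,\sigma$ and $l_0$.*

Our main result follows.

**THEOREM 1.** *Let Assumptions 1–3 hold, let $h\in\Lambda(s,L)$, and suppose that*
$$\gamma>2+q/s.\tag{3.3}$$
*Take $2/\gamma<a<2s/(2s+q)$ and $\tau\ge2C_1+1$. With probability tending to one, simultaneously for all $x\in S$,*
$$|\widehat h(x)-h(x)|\le C\inf_{0<r\le1}\Big[r^s+\Big\{\frac{\log n}{n\mu(B(x,r))}\Big\}^{1/2}\Big].\tag{3.4}$$
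*In particular,*
$$\sup_{x\in S}|\widehat h(x)-h(x)|=O_P\big\{(\log n/n)^{s/(2s+q)}\big\}.\tag{3.5}$$
*For given $\mu$, both statements are uniform over $h\in\Lambda(s,L)$ and over processes satisfying Assumption 1 with given constants.*

By Stone's lower bound, (3.5) cannot be improved. One Gaussian kernel and one pair $(a,\tau)$ serve for all $L$ and all $(s,q)$ with $2s/(2s+q)>a$, with no upper limit on $s$. The ambient dimension $p$ appears in neither the rate nor the mixing condition. The bound (3.4) also follows the local mass of the design, as does that of Schmidt-Hieber and Zamolodtchikov (2024) for univariate Lipschitz regression.

To compare dependence conditions, let $q=p$ and let all moments be finite. Theorem 1 then needs
$$\kappa>\max(2,\,1+p/s).$$
At the optimal bandwidth, Theorem 2 of Hansen (2008) needs the stronger condition $\kappa>1+p+2p/s$. For dependent data, Theorem 2.1 of Chen and Christensen (2015) needs $\beta$-mixing covariates, martingale difference errors and $s>p/2$, none of which is required here. Their theorem does dispense with (3.1), and it allows slower mixing when $s>p$.

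Replacing $Y$ by $I(Y\le y)$ gives the same rate for the conditional distribution function at any fixed $y$, provided that this function lies in $\Lambda(s,L)$.

In the parametric setting of Ke, Li and Yao, (2.1) reduces to least squares. An elementary argument then removes their logarithm, along with their conditions on distinct eigenvalues, Lipschitz continuity and the volume of $G$.

**PROPOSITION 4.** *Let $G$ be a fixed measurable set, not necessarily bounded, with $\mathsf P(X\in G)>0$. Suppose that on $G$ the kernel is bounded and equals $\sum_{l\le d}\lambda_l\varphi_l(x)\varphi_l(y)$, with $\lambda_l>0$ and orthonormal $\varphi_l$ whose span contains $h$. If the process is strictly stationary, $\mathsf E|Y|^\nu<\infty$ for some $\nu>2$, and $\alpha_l=O(l^{-\kappa})$ with $\kappa>\nu/(\nu-2)$, then $\sup_G|\widetilde h_G-h|=O_P(m^{-1/2})$.*

Their statement does not list $\kappa>\nu/(\nu-2)$. However, their proof uses a root-$m$ bound for averages of $Y_i\varphi_l(X_i)$, and such bounds need a trade-off of this kind between moments and mixing (see Doukhan *et al.*, 1994).

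## 4 Limits of the estimation methodology

### 4.1 Sharpness of the moment and mixing threshold

When (3.3) is reversed, no rule for selecting the cells restores the rate.

**THEOREM 2.** *Let $S=[0,1]^q$, let $K$ be Gaussian, and let $\kappa,\nu$ be as in Assumption 1 with $\gamma<2+q/s$. There are $\delta_0,c>0$ with the following property. For each large $n$, some process with uniform $X$ and $h\in\Lambda(s,1)$ satisfies Assumption 1 with constants free of $n$, and*
$$\mathsf P\Big\{\sup_{x\in S}\ \min_{j\le\log^2n}|\widetilde h_{G_j(x)}(x)-h(x)|\ge n^{\delta_0-s/(2s+q)}\Big\}\ge c.$$

This is a statement about KPCA. It does not exclude better behaviour by robust estimators.

### 4.2 Comparison with global KPCA

Let $\widetilde h_{[d]}$ denote (2.1) with $G=S$ and the sum taken over $l\le d$. Put
$$\theta_1=\Big(\frac12-\frac q{4s+2}\Big)_+,\qquad\theta_2=\Big(\frac12-\frac q{4s+4}\Big)_+.$$

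**THEOREM 3.** *Let the $X_i$ be independent and uniform on the unit sphere $S\subset\mathbb R^{q+1}$, with independent $\mathsf N(0,1)$ errors. Let $K$ be any fixed Gaussian kernel.*

*(i) If $q\ge2$, then for large $n$,*
$$\min_{1\le d\le n}\ \sup_{h\in\Lambda(s,1)}\mathsf P\Big\{\sup_S|\widetilde h_{[d]}-h|\ge c(\log n/n)^{\theta_1}\Big\}\ge1/4.$$

*(ii) If $q\ge3$ and $\delta_0>0$, there is a single $h$, belonging to $\Lambda(s,L)$ for some $L$, such that*
$$\mathsf P\Big\{\min_{1\le d\le n}\sup_S|\widetilde h_{[d]}-h|\ge n^{-\theta_2-\delta_0}\Big\}\to1.$$

In the same model and with the same kernel, Theorem 1 gives the exponent $1/2-q/(4s+2q)$. This exceeds $\theta_1$ for $q\ge2$ and $\theta_2$ for $q\ge3$. For example, when $s=2$ and $q=6$, the subset-based rate is $(\log n/n)^{1/5}$, while global KPCA has no polynomial rate at all. Part (ii) covers every data-driven choice of $d$.

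The cause is the classical growth of the Lebesgue constants of spherical harmonic projections (see Dai and Xu, 2013). Peng (2026) found a related obstruction for Legendre sieves, and Hou and Li (2026) found one for the population bias of specially constructed kernels. Theorem 3 has to deal with estimated eigenfunctions and with an oracle choice of $d$.

## 5 Conclusion

Subset-based KPCA is an adaptive minimax method in the uniform norm, under a moment and mixing condition whose threshold we have identified. Global KPCA with the same Gaussian kernel is not. We have not settled the case of equality in (3.3), the sharpness of $\theta_1$ and $\theta_2$, or global KPCA with a bandwidth depending on $n$. The constant $\tau$ requires bounds on the noise and the dependence, and we have not tried to optimize it.

## Appendix: Proofs

**Proof of Proposition 1.** Put $K_x=K(\cdot,x)$ and $V=\sum_GK_{X_i}\otimes K_{X_i}$. Then $N_G(f)^2=\langle f,(V+I)f\rangle_{\mathcal H}$, and the Woodbury identity gives $w_G(x)^2=\langle K_x,(V+I)^{-1}K_x\rangle_{\mathcal H}$. This proves the first claim.

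Let $\Pi$ be the spectral projection of $V$ onto $[1,\infty)$, and let $g_x=V^{-1}\Pi K_x$, the inverse being taken on the range of $\Pi$. The singular value decomposition of $f\mapsto(f(X_i))$ gives
$$\widetilde h_G(x)=\sum\nolimits_Gg_x(X_i)Y_i,\qquad\sum\nolimits_Gg_x(X_i)f(X_i)=(\Pi f)(x)\quad(f\in\mathcal H).\tag{A.1}$$
Since $(\lambda+1)/\lambda^2\le4/(\lambda+1)$ for $\lambda\ge1$, we have $N_G(g_x)\le2w_G(x)$. Since $1\le2/(\lambda+1)$ for $\lambda<1$, we have $\|(I-\Pi)K_x\|_{\mathcal H}\le2w_G(x)$. Now (2.2) follows from
$$\widetilde h_G(x)-h(x)=-\langle(I-\Pi)K_x,f\rangle_{\mathcal H}+\sum\nolimits_Gg_x(X_i)\{(h-f)(X_i)+\varepsilon_i\}.\qquad\blacksquare$$

**Proof of Proposition 2.** Let $r=2^{-j}$. At a cost of $Cr^u$ we may replace $f$ by its polynomial $P_x$.

In case (b), parametrize $S$ near $x$ as a graph $\psi$ over the tangent space, with derivative bounds uniform in $x$. Let $B_1$ and $B_2$ be the centred balls of radii $3\sqrt p\,r$ and $r/2$ in that space. On $B_1$, the function $f\circ\psi$ is within $Cr^u$ of a polynomial $R$ of degree less than $u$. In case (a), work in the affine hull of $S$. Let $\psi$ be the identity, $R=f$, $B_1=B(x,3\sqrt p\,r)$, and $B_2$ a ball of radius $cr$ inside $S\cap B(x,r)$.

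In both cases, rescaling and equivalence of norms on polynomials give a ball $B_3\subset B_2$ of radius $c'r$ on which $|R|\ge c\sup_{B_1}|R|$. The set $\psi(B_3)$ lies in $G$ and contains the part of $S$ within $c'r$ of some point of $S$. By doubling, its measure is at least $c\mu(G)$. This proves (3.2).

In case (c), rescale $\mu|_G/\mu(G)$ to a fixed closed cube. The resulting probability measures $\pi$ lie in the weakly compact set defined by $\pi(B(y,t))\le Ct^q$ for all $y,t$. No member of this set charges the zeros of a nonzero polynomial, because these have Hausdorff dimension at most $p-1$. By compactness, $\int R^2d\pi\ge c\sup|R|^2$ for all $R$ of degree less than $u$, the supremum being over the cube. $\blacksquare$

Proposition 3 needs two lemmas.

**LEMMA 1.** *Under Assumption 2, the following hold uniformly in $x,y\in S$.*

*(a) Each $f\in\mathcal H$ lies in $\Lambda(u,C\|f\|_{\mathcal H})$ for $0<u\le k$.*

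*(b) There is a subspace $\mathcal H_x$ of dimension at most $C$ such that the orthogonal projection $f_x$ of $f$ onto it satisfies $|f(y)-f_x(y)|\le C\|f\|_{\mathcal H}\|y-x\|^k$.*

*(c) If $h\in\Lambda(s,L)$, some $f\in\mathcal H$, depending on $x$, has $\|f\|_{\mathcal H}\le CL$ and $|h(y)-f(y)|\le CL\|y-x\|^s$.*

*Proof.* Members of $\mathcal H$ are $k$ times continuously differentiable, and $|\partial^\alpha f|\le C\|f\|_{\mathcal H}$ on the convex hull of $S$ for $|\alpha|\le k$ (Steinwart and Christmann, 2008, Corollary 4.36). Taylor's theorem gives (a). It also gives (b), with $\mathcal H_x$ spanned by the representers of $f\mapsto\partial^\alpha f(x)$, $|\alpha|<k$.

The matrix in Assumption 2 is the Gram matrix of the representers with $|\alpha|<s$, and its inverse is bounded on $S$ by compactness. Hence some $f$ of norm at most $CL$ has Taylor polynomial $P_x$ at $x$. This gives (c). $\blacksquare$

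A plain union bound over the cells would require more than (3.3). The next lemma avoids this loss by combining the splitting argument of Hoffmann-Jørgensen (1974) with a covariance inequality that is free of dimension. We use two published results.

* *Rio (2017, Theorem 6.2 and (6.19a)).* Let $Z_i$ be centred and stationary, with $\alpha_l\le Cl^{-\kappa}$, $\kappa>1$, $\nu>2$ and $\sum_{i,i'\le n}|\mathrm{Cov}(Z_i,Z_{i'})|\le1$. For $R\ge1$ and $\lambda>0$,
$$\mathsf P\Big(\max_{t\le n}\Big|\sum_{i\le t}Z_i\Big|\ge4\lambda\Big)\le4\Big(1+\frac{\lambda^2}R\Big)^{-R/2}+\frac{Cn}R\Big(\frac{R\|Z_1\|_\nu}\lambda\Big)^\gamma.\tag{A.2}$$
* *Dehling and Philipp (1982, Lemma 2.2).* Let $\xi,\xi'$ be bounded random vectors in a Hilbert space, whose $\sigma$-fields have mixing coefficient $\alpha$. With an absolute constant $C$,
$$|\mathsf E\langle\xi,\xi'\rangle-\langle\mathsf E\xi,\mathsf E\xi'\rangle|\le C\alpha\|\xi\|_\infty\|\xi'\|_\infty.\tag{A.3}$$

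**LEMMA 2.** *Let Assumption 1(i) hold and let $\theta>1/\gamma$. For each $n$, let $Z_{ig}=z_{ng}(Y_i,X_i)$ be centred, where $g$ takes at most $n^2$ values. Suppose that*
$$\max_g\sum_{i,i'\le n}|\mathrm{Cov}(Z_{ig},Z_{i'g})|\le1,\qquad\big\|\max_g|Z_{1g}|\big\|_\nu=O(n^{-\theta}).$$
*Then $\max_g|\sum_{i\le n}Z_{ig}|\le C_0\sqrt{\log n}$ with probability tending to one, where $C_0$ depends only on $\kappa,\nu,\theta$.*

*Proof.* Since $1/\gamma=1/\nu+(1-1/\nu)/(\kappa+1)$, we can choose $\beta\in(1/(\kappa+1),1)$ with $1/\nu+\beta(1-1/\nu)<\theta$. Let $T=\lceil n^\beta\rceil$, let $t$ range over $T,2T,\dots,\lceil n/T\rceil T$, and put $Z_{ig}=0$ for $i>n$. Let $\Omega$ be the event that $\sum_{t-T<i\le t}\max_g|Z_{ig}|\le1$ for every $t$. Markov's and Minkowski's inequalities give
$$\mathsf P(\Omega^c)\le C(n/T)(Tn^{-\theta})^\nu\to0.$$

Let $O_g(i,i')$ be the largest absolute sum of $Z_{\cdot g}$ over a subinterval of $[i,i']$, and zero if $i>i'$. Put $\lambda_0=16\sqrt{\log n}$. Apply (A.2) with $R=2\log n$ and $\lambda=2\sqrt{\log n}$. For some $\delta=\delta(\kappa,\nu,\theta)>0$ we obtain
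$$\pi_n:=\max_g\mathsf P\{O_g(1,n)\ge\lambda_0\}=O(n^{-2\delta}),\qquad(n/T)\alpha_T=O(n^{-2\delta}).$$

Let $U(\lambda)$ count the indices $g$ with $O_g(1,n)\ge\lambda$. We claim that, for $\lambda\ge\lambda_0$ and $v>0$,
$$\mathsf E\big[U(3\lambda)I\{\Omega,\ U(\lambda)\le v\}\big]\le Cn^{-2\delta}v.\tag{A.4}$$
Define
$$A_t=\{g:O_g(1,t-T)<\lambda\le O_g(1,t)\},\qquad B_t=\{g:O_g(t+T+1,n)\ge\lambda\}.$$
On $\Omega$ we have $O_g(1,n)\le O_g(1,t-T)+2+O_g(t+T+1,n)$. So each index counted by $U(3\lambda)$ lies in $A_t\cap B_t$ for some $t$.

Let $A_t'=A_t$ if $|A_t|\le v$ and $A'_t=\emptyset$ otherwise, and define $B_t'$ in the same way. When $U(\lambda)\le v$, these truncations change nothing. The sets $B_t$ decrease with $t$, so $B=\bigcup_tB_t'$ always has at most $v$ elements.

The indicator vectors of $A_t'$ and $B_t'$ have Euclidean norm at most $\sqrt v$, and they depend on observations more than $T$ steps apart. By (A.3), the left side of (A.4) is at most
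$$\sum_t\mathsf E|A_t'\cap B_t'|\le\sum_g\mathsf P(g\in B)\sum_t\mathsf P(g\in A_t)+C(n/T)\alpha_Tv.$$
The sets $A_t$ are disjoint, so the inner sum is at most $\pi_n$. This proves (A.4).

By Markov's inequality, the event $\{\Omega,\ U(\lambda)\le v,\ U(3\lambda)>n^{-\delta}v\}$ has probability $O(n^{-\delta})$. Start from $U(\lambda_0)\le n^2$ and iterate $J=\lfloor2/\delta\rfloor+1$ times. Then $U(3^J\lambda_0)<1$ with probability tending to one. $\blacksquare$

**Proof of Proposition 3.** Write $M=M_G$ and $r=2^{-j}$. On $\mathcal C_n$ we have $r\le n^{-c}$ and $Mr^{2s}\le\log n$. Since $\mu$ has no atoms, $u>s$ and $k>2s$, it follows that, uniformly on $\mathcal C_n$,
$$\mu(G)\to0,\qquad Mr^{2u}\to0,\qquad Mr^k\to0.\tag{A.5}$$
A point lies in at most $3^p$ cells of each level, so $|\mathcal C_n|=O(n)$.

*Step 1: scalar sums.* Fix $B\ge1$. Call $f$ *normalized* on $G$ if $\sup_G|f|\le BM^{-1/2}$ and $n\int_Gf^2d\mu\le1$. Let $\zeta_i$ be one of $1$, $\varepsilon_i$, $|\varepsilon_i|$. The absolute lag-$l$ covariance of $\zeta_if(X_i)I(X_i\in G)$ obeys three bounds:

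* it is at most $\sigma^2/n$ for every $l$;
* it is at most $C\mu(G)^2/M$ for $l\ge l_0$, by (3.1);
* it is at most $Cl^{-\omega}/M$ with $\omega=\kappa(1-2/\nu)>2$, by Davydov's inequality $|\mathrm{Cov}(Z,Z')|\le C\alpha^{1-2/\nu}\|Z\|_\nu\|Z'\|_\nu$ (see Rio, 2017, Chapter 1).

Now $\sum_l\min\{\mu(G)^2,l^{-\omega}\}\le C\mu(G)^{2-2/\omega}=o(\mu(G))$. So the absolute covariances sum to at most $2l_0\sigma^2$ for large $n$. All these variables are bounded by $Cn^{-a/2}(1+|\varepsilon_i|)$.

Choose a bounded number of nonrandom normalized functions for each cell, and apply Lemma 2 with $\theta=a/2$. With probability tending to one, all of them satisfy
$$\Big|\sum\nolimits_G\zeta_if(X_i)-\mathsf E\sum\nolimits_G\zeta_if(X_i)\Big|\le C_2\sqrt{\log n},\qquad C_2=C_0\sigma\sqrt{2l_0}.\tag{A.6}$$
The choice $f=M^{-1/2}$ gives $m_G/M\to1$ and $\sum_G|\varepsilon_i|\le CM$.

*Step 2: a finite-dimensional subspace.* Put $N_0(f)^2=n\int_Gf^2d\mu+\|f\|_{\mathcal H}^2$. By Lemma 1(a), (3.2) and (A.5), $B$ can be chosen so that
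$$\sup_G|f|\le BM^{-1/2}N_0(f),\quad f\in\mathcal H.$$
Fix $z\in G$ and an $N_0$-orthonormal basis $(f_l)$ of $\mathcal H_z$. The functions $B^{-1}M^{1/2}f_lf_{l'}$ are normalized, so (A.6) gives $N_G=(1+o(1))N_0$ on $\mathcal H_z$. Applying (A.6) to a $1/2$-net of the $N_0$-unit sphere of $\mathcal H_z$ gives
$$\Big|\sum\nolimits_G\varepsilon_if(X_i)\Big|\le2C_2\sqrt{\log n}\,N_0(f),\quad f\in\mathcal H_z.$$

*Step 3: the whole space.* Let $N_G(f)\le1$. Then $\sup_G|f-f_z|\le Cr^k$ by Lemma 1(b), and $\|f_z\|_{\mathcal H}\le\|f\|_{\mathcal H}$. Hence $N_G(f_z)\le1+CM^{1/2}r^k$, and $N_0(f_z)\le2$ for large $n$. It follows that
$$\sup_G|f|\le2BM^{-1/2}+Cr^k,\qquad\Big|\sum\nolimits_G\varepsilon_if(X_i)\Big|\le4C_2\sqrt{\log n}+CMr^k.$$
By (A.5), the proposition holds with $C_1=5C_2$. $\blacksquare$

**Proof of Theorem 1.** Doubling gives a constant $A$ with $\mu(G_{j-1}(x))\le A\mu(G_j(x))$. Work on the event of Proposition 3 with $c_1=1/(2A)$. Fix $x$, and write $M_j$, $w_j$, $\widetilde h_j$ for the quantities attached to $G_j(x)$ at $x$. All bounds below are uniform in $x$.

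Let $\eta\in(0,1)$ be a small constant. Let $j_*$ be the first level with $M_j2^{-2js}\le\eta\log n$, and put $r_*=2^{-j_*}$. For large $n$ we have $1\le j_*=O(\log n)$. Minimality of $j_*$, doubling and the lower bound on the mass of balls give
$$M_{j_*}\ge cr_*^{-2s}\log n,\qquad nr_*^{2s+q}\le C\log n.\tag{A.7}$$
Thus $M_{j_*}\ge cn^{2s/(2s+q)}\ge2n^a$. The cell of level $j_*$ therefore belongs to $\mathcal C_n$, and $j_*$ is admissible.

Every admissible level $j\ge j_*$ also has its cell in $\mathcal C_n$. To see this, consider the first level $j\le\log^2n$, if any, with $M_j<n^a/2$. It has $M_j\ge c_1n^a$, so its cell lies in $\mathcal C_n$ and holds fewer than $n^a$ observations. Neither it nor any later level is admissible.

For admissible $j\ge j_*$, insert the function of Lemma 1(c) into (2.2). For small $\eta$ and large $n$,
$$|\widetilde h_j-h(x)|\le2w_j\big\{CL+CL\sqrt{\eta\log n}+C_1\sqrt{\log n}\big\}\le\tau w_j\sqrt{\log n}.$$
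So all the corresponding intervals contain $h(x)$. Hence $\widehat\jmath\le j_*$, and $I_{\widehat\jmath}(x)$ meets $I_{j_*}(x)$. Since $w_{\widehat\jmath}\le w_{j_*}$, Proposition 3 and (A.7) give
$$|\widehat h(x)-h(x)|\le3\tau w_{j_*}\sqrt{\log n}\le Cr_*^s.$$
If $r\ge r_*$, the first term in (3.4) is at least $r_*^s$. If $r<r_*$, then $n\mu(B(x,r))\le M_{j_*}$ and the second term is at least $r_*^s$. This proves (3.4), and $r=(\log n/n)^{1/(2s+q)}$ gives (3.5). $\blacksquare$

**Proof of Proposition 4.** Let $\boldsymbol\Phi$ be the $m\times d$ matrix $(\varphi_l(X_i))$. By ergodicity, $\boldsymbol\Phi^{\rm T}\boldsymbol\Phi/n$ has a positive definite limit. So, with probability tending to one, $\mathbf K_G$ has exactly $d$ nonzero eigenvalues, all of order $n$, and
$$\widetilde h_G(x)-h(x)=\boldsymbol\varphi(x)^{\rm T}(\boldsymbol\Phi^{\rm T}\boldsymbol\Phi)^{-1}\sum\nolimits_G\boldsymbol\varphi(X_i)\{Y_i-h(X_i)\}.$$
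The vector $\boldsymbol\varphi=(\varphi_l)$ is bounded, because $\lambda_l\varphi_l(x)^2\le K(x,x)$. The last sum is $O_P(\sqrt n)$ by Davydov's inequality. $\blacksquare$

**Proof of Theorem 2.** Put $r=n^{-1/(2s+q)}$ and $M=nr^q=r^{-2s}$. For small $\delta>0$ we have $\vartheta=\gamma\{s/(2s+q)+3q\delta\}<1$. Set
$$T=\lceil n^{\vartheta/(\kappa+1)}\rceil,\qquad b=T^{\kappa/\nu},\qquad\text{so that}\quad Tb\asymp M^{1/2}n^{3q\delta}.$$
Partition $S$ into equal cubes of volume $v\asymp Tb^2/n$. If $\delta$ is small enough, their side is $o(rn^{-\delta})$, and $T=o(Mn^{-q\delta})$.

*The process.* At each time, independently, a burst starts with probability $1/n$. It lasts $T$ steps, or until the next start. Each burst carries a uniformly chosen cube of the partition and an independent $W$, uniform on $[-1,1]$. During a burst, the $X_i$ are drawn independently and uniformly from its cube, and $\varepsilon_i=\eta_i+bW$. At other times $X_i$ is drawn uniformly from $S$, and $\varepsilon_i=\eta_i$. The $\eta_i$ are independent $\mathsf N(0,1)$.

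Then $X_i$ is uniform and independent of $\varepsilon_i$, and $\mathsf E|\varepsilon_i|^\nu\le C(1+b^\nu T/n)\le C$. The past affects the future only through a burst in progress. So $\alpha_l=0$ for $l\ge T$, and $\alpha_l\le2T/n\le Cl^{-\kappa}$ otherwise. Given the burst times and the errors, $X_0$ and $X_l$ are independent unless they share a burst, in which case both fall in $G$ with probability at most $\mu(G)^2/v$. As $b^2T/n\le Cv$, (3.1) holds.

*The regression function.* Let $Q$ range over the dyadic cubes in $S$ of one side length $\rho\asymp rn^\delta$. Let $0\le\phi_Q\le1$ be rescaled copies of a smooth bump, supported in $Q$ and equal to one on its central half. Take $h=c\rho^s\sum_Q\xi_Q\phi_Q$, with independent $\xi_Q$ uniform on $[-1,1]$. For small $c$, $h\in\Lambda(s,1)$.

*The design.* With probability bounded away from zero, exactly one burst meets the sample, all its $T$ points are observed, and its first point $x$ has $\phi_Q(x)=1$ for some $Q$. The other $n-T$ points are independent and uniform. Apply Proposition 3 to them, with $2s$ in place of $s$ and a small $a$, and then add the burst. Outside an event of vanishing probability, the cells $G=G_j(x)$ with $rn^{-\delta}\le2^{-j}\le rn^{2\delta}$ satisfy
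$$m_G\le CM_G,\qquad\sup_Gw_G^2\le C/M_G.\tag{A.8}$$

Since $x$ is a design point, the weights $g_x(X_i)$ in (A.1) form a row of the projection matrix $\sum_{\widehat\lambda_l\ge1}\mathbf v_l\mathbf v_l^{\rm T}$. The entries of $\mathbf K_G$ lie in $[c,1]$ and its diagonal entries equal one. So $\widehat\lambda_1\ge1$, and the entries of the Perron vector $\mathbf v_1$ are comparable with each other. At every level, therefore,
$$\sum\nolimits_Gg_x(X_i)^2=g_x(x)\ge c/m_G.\tag{A.9}$$

*The error.* Given the design and the burst times, the error at $x$ is linear in the independent variables $\eta_i$, $W$ and $\xi_Q$. There are three ranges of levels.

1. If $2^{-j}<rn^{-\delta}$, then $m_G\le CMn^{-q\delta}$. By (A.9), the Gaussian part has standard deviation at least $cr^sn^{q\delta/2}$.

2. If $rn^{-\delta}\le2^{-j}\le rn^{2\delta}$, then (A.8) gives $\sup_G|g_x|\le C/M_G$ and $\|g_x\|_{\mathcal H}\le CM_G^{-1/2}$. Apply Markov's polynomial inequality to the Taylor polynomial of $g_x$. For burst points $y$ it gives
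$$|g_x(y)-g_x(x)|\le C2^j\|y-x\|/M_G+C2^{-jk}M_G^{-1/2}=o(1/M_G).$$
By (A.9), the coefficient of $W$ is at least $cTb/M_G\ge cr^sn^{q\delta}$.

3. If $2^{-j}>rn^{2\delta}$, then $w_G(x)^2\le C/(Mn^{2q\delta})$ by monotonicity, while $Q$ holds at most $CMn^{q\delta}$ points. By the Cauchy–Schwarz inequality, $\sum_Gg_x(X_i)\phi_Q(X_i)=o(1)$. The coefficient of $\xi_Q$ is thus at least $cr^sn^{s\delta}$ in absolute value.

Put $2\delta_0=\delta\min(s,q/2)$. In each range the error has a conditional density bounded by $Cr^{-s}n^{-2\delta_0}$. The probability that its absolute value is below $r^sn^{\delta_0}$ at some level is then $O(n^{-\delta_0}\log^2n)$. By Fubini's theorem, some nonrandom choice of $(\xi_Q)$ has the stated property. $\blacksquare$

For Theorem 3 we use standard facts on spherical harmonics (Dai and Xu, 2013). The space $\mathcal E_j$ of harmonics of degree $j$ has dimension $D_j\asymp(j+1)^{q-1}$. Let $p_j$ be the orthonormal polynomials for the law of $X^{\rm T}e$, where $e\in S$. Any $L_2(\mu)$-orthonormal basis $(\phi_{ji})$ of $\mathcal E_j$ satisfies
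$$\sum_i\phi_{ji}(x)\phi_{ji}(e)=D_j^{1/2}p_j(x^{\rm T}e),\qquad p_j(1)=D_j^{1/2}.\tag{A.10}$$

The eigenvalue $\lambda_j$ of the Gaussian kernel on $\mathcal E_j$ is proportional to the modified Bessel function $I_{j+(q-1)/2}(2/c_0)$ (Minh *et al.*, 2006, Theorem 2). These values are positive and strictly decreasing (Soni, 1965), and their successive ratios tend to zero. Hence $\vartheta=\sup_j\lambda_{j+1}/\lambda_j<1$.

From now on $\mathcal H$ is the space of $K$ restricted to $S$. Thus $\|f\|_{\mathcal H}^2=\sum_j\|f_j\|_2^2/\lambda_j$, where $f_j$ is the component of $f$ in $\mathcal E_j$. Let $\Pi_d$ be the projection in $\mathcal H$ onto the first $d$ eigenfunctions of $V$. As in (A.1), noiseless data from $f\in\mathcal H$ are fitted by $\Pi_df$. Define $\ell=\ell(d)$ by $\sum_{j<\ell}D_j<d\le\sum_{j\le\ell}D_j$.

**LEMMA 3.** *Let $0<\eta\le c$, and let the integer $b\ge\log^2n$ satisfy $b^q\log n\le c\eta^2n$, with $c$ small. For large $n$, the following holds with probability at least $1-n^{-2}$. For all $d$ with $\ell\le b$, all $j\le b$ and all $f\in\mathcal E_j$,*
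$$\|\Pi_df-f\|_2\le C\eta\|f\|_2\ \text{ if }j<\ell,\qquad\|\Pi_df\|_2\le C\eta\|f\|_2\ \text{ if }j>\ell.$$

*Proof.* Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product and put $|f|_*^2=\|f\|_2^2+\lambda_b\|f\|_{\mathcal H}^2$. The harmonics of degree at most $2b$ form an isotropic random vector whose dimension and squared length both equal some $N\le Cb^q$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its sample second moment matrix is within $\eta/2$ of the identity, except with probability $2Ne^{-\eta^2n/(12N)}\le n^{-2}$.

By (A.10), the part of $f$ of degree above $2b$ is bounded everywhere by $\|f\|_{\mathcal H}(\sum_{j>2b}\lambda_jD_j)^{1/2}\le|f|_*/n$. Hence
$$|\langle f,g\rangle_n-\langle f,g\rangle_2|\le\eta|f|_*|g|_*,\quad f,g\in\mathcal H.\tag{A.11}$$
By the min–max principle, the $d$th eigenvalue of $V/n$ is at least $(1-2\eta)\lambda_\ell$, and the next is at most $(1+2\eta)\lambda_\ell$.

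Take $g=f-\Pi_df$ if $j<\ell$, and $g=\Pi_df$ if $j>\ell$. We may assume $g\ne0$. Since $\Pi_d$ commutes with $V$,
$$\langle f,g\rangle_n-\langle f,g\rangle_2=\langle(V/n-\lambda_j)f,g\rangle_{\mathcal H}=\|g\|_n^2-\lambda_j\|g\|_{\mathcal H}^2.$$
The ratio of the last two terms is at most $(1+2\eta)\vartheta$ in the first case, and at least $(1-2\eta)/\vartheta$ in the second. So their difference is, in absolute value, at least $c(\|g\|_n^2+\lambda_j\|g\|_{\mathcal H}^2)\ge c(1-\eta)|g|_*^2$. Comparison with (A.11) gives $|g|_*\le C\eta|f|_*\le C\eta\|f\|_2$. $\blacksquare$

**Proof of Theorem 3.** *Test functions.* For $j\ge1$, put
$$g_j(t)=(1-t^2)^qp_{j-1+2q}(t),\qquad g_{j,e}(x)=g_j(x^{\rm T}e).$$
Then $g_{j,e}(e)=0$. Also $|g_j|\le C$ on $[-1,1]$, because $(1-t^2)^{(q-1)/4}|p_j(t)|\le C$ (Szegő, 1975, Theorem 7.32.2). By Bernstein's inequality, a polynomial $F$ of degree $O(j)$ on the sphere satisfies
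$$F\in\Lambda\big(s,\,Cj^s\sup\nolimits_S|F|\big).\tag{A.12}$$

In the recurrence $tp_j=\beta_{j+1}p_{j+1}+\beta_jp_{j-1}$, the coefficients $\beta_1,\beta_2,\dots$ are positive and tend to $1/2$. So $g_j$ is a combination of $p_{j-1},p_{j+1},\dots,p_{j-1+4q}$ with bounded coefficients. The coefficient $\chi_j$ of $p_{j-1}$ satisfies $|\chi_j|\ge c$, and $p_j$ itself does not occur.

Work on the event of Lemma 3, with $1\le\ell\le b-4q$. Let $\Delta$ equal $\Pi_d-I$ on degrees below $\ell$, and $\Pi_d$ on degrees above $\ell$. By (A.10), for $j\ne\ell$ and $j\le b$,
$$\int\big|\{\Delta p_j(\cdot^{\rm T}e)\}(e)\big|\,d\mu(e)\le D_j^{-1/2}\sum_i\|\phi_{ji}\|_2\|\Delta\phi_{ji}\|_2\le C\eta D_j^{1/2}.$$
Moreover, $(\Pi_dg_{\ell,e}-g_{\ell,e})(e)=\chi_\ell D_{\ell-1}^{1/2}+(\Delta g_{\ell,e})(e)$. By Markov's inequality, all $e$ outside a set of measure $C\eta$ satisfy
$$|(\Pi_dg_{\ell,e}-g_{\ell,e})(e)|\ge c\,\ell^{(q-1)/2}.\tag{A.13}$$

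*Part (i).* Take for $\eta$ a small constant, and take $b\asymp(n/\log n)^{1/q}$ as allowed by Lemma 3. Put $\ell_n=\min\{(n/\log n)^{1/(2s+1)},\,b-4q\}$.

Suppose $1\le\ell\le\ell_n$. By Fubini's theorem, some fixed $e$ satisfies (A.13) with probability at least $1/2$. For $h=c\ell^{-s}g_{\ell,e}\in\Lambda(s,1)$, the absolute bias at $e$ is then at least $c\ell^{(q-1)/2-s}\ge c(\log n/n)^{\theta_1}$. Symmetry of the noise gives the claim. If $\ell=0$, take $h=cp_1(x^{\rm T}e)$, whose bias is of constant order by Lemma 3.

Suppose $\ell>\ell_n$, and take $h=0$. The fitted values are $\mathbf u_i^{\rm T}\mathbf z$, where $\mathbf z\sim\mathsf N(0,\mathbf I_d)$ and $\sum_i\mathbf u_i\mathbf u_i^{\rm T}=\mathbf I_d$. The squared distances of the $\mathbf u_i$ from a subspace of dimension at most $d/2$ sum to at least $d/2$. We can therefore pick $\lceil d/2\rceil$ of them, each at distance at least $\sqrt{d/(2n)}$ from the span of its predecessors. Successive conditioning gives
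$$\mathsf P\Big\{\max_i|\mathbf u_i^{\rm T}\mathbf z|\le\sqrt{d\log d/(2n)}\Big\}\le\mathsf P\big\{|\mathsf N(0,1)|\le\sqrt{\log d}\big\}^{d/2}\to0.$$
Since $d\ge c\ell_n^q$, this proves (i).

*Part (ii).* Let $\delta>0$ be small, and set
$$\eta=n^{-\delta},\qquad\ell_n=n^{(1-2\theta_2)/q-\delta},\qquad b=\lceil2\ell_n\rceil,\qquad J=\lceil4/\delta\rceil.$$
Lemma 3 applies because $q\ge3$. Draw $e_1,\dots,e_{J^2}$ uniformly from $S$ and $\xi_{ij}$ uniformly from $[-1,1]$, all independently. Define
$$h=\sum_{i\le J^2}\sum_{j\ge1}a_j\xi_{ij}g_{j,e_i},\qquad a_j=j^{-s-1/2-\delta}.$$
The block $\sum_{2^t\le j<2^{t+1}}a_j\xi_{ij}g_j$ is a polynomial of degree $O(2^t)$. Its supremum is therefore at most twice its maximum over $O(2^t)$ fixed points. By Hoeffding's inequality and the Borel–Cantelli lemma, this supremum is $O(t2^{-t(s+\delta)})$ almost surely. Summing the blocks and using (A.12), we see that $h$ almost surely lies in some $\Lambda(s,L)$.

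Let $d_n\asymp\ell_n^q$ be the smallest $d$ with $\ell(d)>\ell_n$. For every $d\ge d_n$, the sum of squared errors at the design points is at least $\sum_{l\le d_n}(\mathbf v_l^{\rm T}\boldsymbol\varepsilon)^2$. This exceeds $d_n/2$ except with probability $e^{-cd_n}$. The uniform error is then at least $cn^{-\theta_2-q\delta/2}$ for all such $d$.

Now fix $d<d_n$ and a design in the event of Lemma 3. The error function is affine in each $\xi_{ij}$, with coefficient $a_j(\Pi_d-I)g_{j,e_i}$. We claim that, except with probability $O(n^{-4})$ over the $e_i$, some $J$ of these coefficient functions, say $\psi_1,\dots,\psi_J$, satisfy
$$\sup_S\Big|\sum_iy_i\psi_i\Big|\ge\rho_n\max_i|y_i|\quad(y\in\mathbb R^J),\qquad\rho_n=cn^{-\theta_2-(s+1)\delta}.\tag{A.14}$$

If $\ell\le n^\delta$, use the pole $e_1$ and the indices $j=\ell+i(4q+2)$, $1\le i\le J$. The functions $g_{j,e_1}$ are orthogonal, have $L_2$ norm at least $c$, and involve only degrees above $\ell$. Lemma 3 gives (A.14), even in the $L_2$ norm.

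If $\ell>n^\delta$, use $j=\ell$ and split the poles into $J$ groups of size $J$. Call a group *good* if its poles satisfy (A.13) and if, for distinct poles $e,e'$ in it, $|(\Pi_dg_{\ell,e}-g_{\ell,e})(e')|$ is at most $1/(2J)$ times the right side of (A.13). By Lemma 3, $\|(\Pi_d-I)g_{\ell,e}\|_2\le C$. Markov's inequality then shows that a group fails to be good with probability $O(n^{-\delta})$. So all groups fail with probability $O(n^{-4})$. In a good group, evaluate the sum at the pole with the largest $|y_i|$. This gives (A.14), since $a_\ell\ell^{(q-1)/2}\ge n^{-\theta_2-\delta}$.

The selection does not depend on the $\xi_{ij}$. Condition on everything except the $J$ selected variables. By (A.14), their values for which the uniform error is at most $\rho_nn^{-\delta}$ form a set of diameter at most $2n^{-\delta}$ in the maximum norm. This set has probability at most $n^{-J\delta}\le n^{-4}$.

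A union bound over $d$ now gives
$$\min_d\sup_S|\widetilde h_{[d]}-h|\ge n^{-\theta_2-(s+q+2)\delta},$$
except with joint probability $O(n^{-2})$. These probabilities are summable. Hence, for almost every $h$, the conditional failure probability tends to zero. Taking $\delta\le\delta_0/(s+q+2)$ proves (ii). $\blacksquare$
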